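# GRAM–SCHMIDT CAN BE CHAOTIC NEXT TO A STABLE MINIMIZER: NORMAL FORMS AND COLUMN BOUNDS FOR THE QR RETRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian gradient descent on the Stiefel manifold has the same linearization at a minimizer under the QR and polar retractions, and hence the same stability threshold. We determine how far the two methods can differ near a nondegenerate minimizer when the step size is close to this threshold. We compute both cubic normal forms. The polar normal form is always a gradient field, while the QR normal form can be any homogeneous cubic field. For each such field, we determine to within one the number of columns that QR needs to produce it. Producing all fields in $d$ variables takes $\Theta(d)$ columns, however many rows are allowed. We then show that, with enough rows, two columns and a quartic objective suffice to approximate any smooth flow on a closed manifold on an attractor of full-batch QR descent. This happens at a linearly stable step size, with small margin $\epsilon$, at distance $\Theta(\sqrt\epsilon)$ from the unique global minimizer. On the same problem, polar descent converges from a neighborhood independent of $\epsilon$, and so does QR with the two columns exchanged. One column does not suffice. With more columns, the objective can be noiseless linear least squares, and chaotic attractors occur for an open set of such problems.

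## 1 INTRODUCTION

Orthonormal weights are often trained by taking a gradient step and then orthonormalizing the columns. This is Riemannian gradient descent (RGD),

$$X_{k+1}=R_{X_k}(-\eta\operatorname{grad}f(X_k)),\tag{1}$$

where the retraction $R$ is typically the thin QR factor or the polar factor.

Anonymous (2026) computed the second-order tangential defect of QR and showed that it can obstruct a modified loss. That paper also identifies a limit on the effect. At a critical point, the Jacobian of (1) is $I-\eta\operatorname{Hess}f$ for every retraction, so the threshold $\eta_c=2/\lambda_{\max}(\operatorname{Hess}f)$ is unaffected. Its authors accordingly regard the defect as transient. They tested whether QR alone produces invariant circles and whether column order changes the outcome of training, and could establish neither.

This paper shows that the agreement at a minimizer ends with the linearization. Near $\eta_c$, the iterates alternate across the minimizer. Consecutive steps nearly cancel, but the defect is even in the step, so consecutive defects add. The defect then enters the slow evolution of the oscillation at leading order. We compute this evolution and characterize what it can be.

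**Contributions.**

1. **Closed-Form Normal Form.** We derive the cubic amplitude equation at a nondegenerate minimizer for polar, QR, and QR in reverse column order (Theorem 1).

2. **Nearly Matching Column Bounds.** An algebraic rank determines, to within one, how many columns QR needs to produce a given cubic field. In $d\ge2$ variables, $d+1$ columns always suffice, and almost every field needs more than $d/\sqrt6-1/2$ (Theorem 3).

3. **Arbitrary Attractors with Two Columns.** We construct problems on which, just below $\eta_c$, QR has an attractor approximating a prescribed flow. Polar and reversed QR converge to the minimizer from a fixed neighborhood that contains this attractor (Theorem 7). Chaos occurs for an open set of least-squares problems with more columns (Corollary 8).

4. **Sharpness.** With one column, or with the exponential map, orbits that stay near the minimizer accumulate only at points of period one or two (Proposition 4). The attractors' distance from the minimizer also has the smallest possible order (Lemma 5).

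**Scope and Theoretical Regime.** All results concern deterministic RGD in exact arithmetic, near a nondegenerate minimizer and near $\eta_c$. The objectives are constructed, and their dimensions depend on the target dynamics.

## 2 RELATED WORK

**Retractions.** Absil & Malick (2012) showed that metric projections, including the polar factor, are second-order retractions. The QR defect and the comparison of column orders come from Anonymous (2026), which is the closest work. Our normal form also requires the third-order terms of both retractions.

**Bifurcation at the Stability Threshold.** Chen & Bruna (2022) and Gan (2026) study period-two orbits of Euclidean gradient descent. Litman (2026) describes them as critical points of a two-point functional and obtains a quartic form on the critical eigenspace. Our polar potential is a Stiefel counterpart of that form. Proposition 4 uses a Riemannian version of the functional, in the manner of the Lyapunov argument of Marcus & Westervelt (1989).

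**Complex Dynamics of Optimizers.** Euclidean gradient descent can be chaotic at large step sizes (Kong & Tao, 2020) and can have stable cycles below $\eta_c$ (Meng et al., 2024). Richer oscillations also arise along valleys of the loss (Berthier, 2026). By Proposition 4, Euclidean descent has no chaotic attractors that shrink to a nondegenerate minimizer at the threshold. The attractors constructed here do shrink to it, and they are caused by the retraction.

**Realization of Vector Fields.** Prescribing dynamics on a center manifold is an established method (Poláčik, 1991). Torres de Lizaur (2021) combines a polynomial embedding with normal hyperbolicity to approximate arbitrary flows within the Euler equations. Lemma 6 borrows that strategy. The added difficulty is that two columns supply very few non-gradient terms.

## 3 PRELIMINARIES

We give $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$ the Frobenius metric. For symmetric $S$, set

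$$\mathcal T(S)=\operatorname{up}(S)^\top-\operatorname{up}(S),$$

where $\operatorname{up}$ is the strictly upper triangular part. The QR defect is $X\mathcal T(V^\top V)$ (Anonymous, 2026, Theorem 1). Let $\mathrm{qf}$ and $\mathrm{pf}$ denote the QR and polar factors, and let $\Pi$ reverse the column order. We index three retractions by $\sigma\in\{1,0,-1\}$:

$$R^1_X(V)=\mathrm{qf}(X+V),\qquad R^0_X(V)=\mathrm{pf}(X+V),\qquad R^{-1}_X(V)=\mathrm{qf}((X+V)\Pi)\Pi .$$

The last is ordinary QR on the problem with relabeled columns.

A *least-squares objective* is a positive definite quadratic form in $X-X_*$, where $X_*\in\mathrm{St}(p,n)$. Equivalently, it is $\frac12\|\mathcal A(X)-\mathcal A(X_*)\|^2$ with $\mathcal A$ linear and injective. A *cubic field* is a homogeneous polynomial vector field of degree three. Since scaling $f$ is equivalent to scaling $\eta$, we fix $\eta=2$.

**Definition 1 (Critical Family).** A smooth family $f_\epsilon$, defined for small $|\epsilon|$, is *critical* at $X_*$ if $X_*$ is a critical point of every $f_\epsilon$ and $H=\operatorname{Hess}f_0(X_*)$ is positive definite with largest eigenvalue $1$. We write

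$$E=\ker(H-I),\qquad d=\dim E,\qquad L=P_E\,\partial_\epsilon\operatorname{Hess}f_\epsilon(X_*)\big|_{\epsilon=0}\big|_E ,$$

where $P_E$ is the orthogonal projection onto $E$. The RGD map is $\Phi_{\sigma,\epsilon}(X)=R^\sigma_X(-2\operatorname{grad}f_\epsilon(X))$.

If $L\prec0$, then $\eta_c(f_\epsilon)-2$ is positive and of order $\epsilon$ for small $\epsilon>0$. The family $(1+\epsilon)f_0$ has $L=I$ and represents one objective at varying step sizes.

We use the chart $u=P_T(X-X_*)$, where $T=T_{X_*}\mathrm{St}(p,n)$, and expand

$$f_0=f_0(X_*)+\tfrac12\langle u,Hu\rangle+\varphi_3(u)+\varphi_4(u)+O(\|u\|^5),\tag{2}$$

with $\varphi_j$ homogeneous of degree $j$. The complement $E^\perp$ and the derivatives of $\varphi_j$ are taken in $T$.

## 4 THE CUBIC NORMAL FORM AND THE NUMBER OF COLUMNS

### 4.1 Closed-Form Amplitude Equation

For $x\in E$, put $S=x^\top x$, $\Omega=X_*^\top x$, $\tau=X_*\mathcal T(S)$ and

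$$\Xi_\sigma=\Omega\,(S-\sigma\mathcal T(S))-(S+\sigma\mathcal T(S))\,\Omega .$$

Define a quartic form and a cubic field on $E$ by

$$Q(x)=\varphi_4(x)-\tfrac12\langle\nabla\varphi_3(x),H^{-1}\nabla\varphi_3(x)\rangle-\tfrac12\|S\|^2,\tag{3}$$

$$C_\sigma(x)=\nabla Q(x)+\sigma P_E\big[\nabla^2\varphi_3(x)H^{-1}\tau+x\,\mathcal T(S)-X_*\mathcal T(\Xi_\sigma)\big].\tag{4}$$

**Theorem 1 (Normal Form).** *For a critical family and any finite $\ell\ge1$, the map $\Phi_{\sigma,\epsilon}$ has a locally attracting $C^\ell$ center manifold, parametrized by $x\in E$, on which it acts as*

$$g_\epsilon(x)=-x-2\big(\epsilon Lx+C_\sigma(x)\big)+O(\epsilon^2\|x\|+|\epsilon|\|x\|^2+\|x\|^4).\tag{5}$$

*For $\epsilon>0$ and $z=x/\sqrt\epsilon$, two steps act as*

$$z\mapsto z+4\epsilon\big(Lz+C_\sigma(z)\big)+O(\epsilon^{3/2}),\tag{6}$$

*with the remainder measured in $C^\ell$ on bounded sets.*

We call $\dot z=Lz+C_\sigma(z)$ the *amplitude equation*. Under polar, it is gradient ascent on $\frac12\langle z,Lz\rangle+Q(z)$.

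**An Example on $\mathrm{St}(2,4)$.** Let $X_*=[e_1,e_2]$. Let $E$ consist of the matrices with upper block zero and lower block $[z,R_{\pi/4}z]/\sqrt2$, where $z\in\mathbb R^2$ and $R_\theta$ is rotation by $\theta$. Take

$$f(X)=\tfrac18\|X-X_*\|^2+\tfrac38\|P_E(X-X_*)\|^2,\qquad \eta=2(1+\epsilon).$$

Equations (14) and (15) in the appendix, with $a=b=c=0$, give

$$\dot z=z-\tfrac{45}{32}\|z\|^2z+\tfrac\sigma4\|z\|^2R_{\pi/2}z .$$

The circle $\|z\|^2=32/45$ consists of equilibria under polar. Under QR it is a stable limit cycle, and exchanging the columns reverses its direction.

### 4.2 Prescribing the Normal Form

The gradient term in (4) and the QR contribution can be chosen independently.

**Proposition 2 (Realization).** *On $\mathbb R^d$, let $L$ be a symmetric matrix, $Q$ a quartic form and $D$ a cubic field. In each case below, there are $\kappa>0$ and a critical family on $\mathrm{St}(p,n)$ with matrix $L$ such that*

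$$C_\sigma=\kappa(\nabla Q+\sigma D)\qquad\text{for }\sigma=1,0,-1,$$

*under an isometry $E\cong\mathbb R^d$. The objectives are nonnegative and vanish only at $X_*$.*

*(a) $D$ is a sum of $\binom p2$ terms $t(z)Mz$, each with its own quadratic form $t$ and matrix $M$, and $n\ge p(d+1)$. The objectives are quartic polynomials.*

*(b) $D$ is arbitrary, $p=d+1$ and $n\ge d+2$. The objectives are least-squares objectives.*

Rescaling $z$ removes the factor $\kappa$.

### 4.3 A Lower Bound on the Number of Columns

We say that $p$ columns *realize* a cubic field $C$ on $\mathbb R^d$ if, for some $n$, a critical family on $\mathrm{St}(p,n)$ has $C_1=\kappa C$ with $\kappa>0$, under an isometry $E\cong\mathbb R^d$. All smooth objectives are allowed.

**Definition 2 (Non-Gradient Rank).** The rank $\rho(C)$ is the least $m$ such that

$$C(z)=\nabla Q(z)+\sum_{k=1}^m t_k(z)M_kz\tag{7}$$

for some quartic form $Q$, quadratic forms $t_k$ and matrices $M_k$.

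**Theorem 3 (Column Bounds).** *For every cubic field $C$ on $\mathbb R^d$,*

$$\rho(C)\le\binom p2\quad\Longrightarrow\quad p\text{ columns realize }C\quad\Longrightarrow\quad\rho(C)\le\binom{p+1}2-1 .$$

*The least number of columns is therefore $p_0$ or $p_0-1$, where $p_0=\min\{p\ge1:\binom p2\ge\rho(C)\}$. It is at most $d+1$. For $d\ge2$ and Lebesgue-almost every $C$, it exceeds $d/\sqrt6-1/2$.*

## 5 DYNAMICAL CONSEQUENCES

### 5.1 Two Obstructions

**Proposition 4 (One Column).** *Consider a critical family on any Riemannian manifold with the exponential map, or on $\mathrm{St}(1,n)$ with QR. There is a neighborhood $U$ of $X_*$ such that, for small $|\epsilon|$, every orbit remaining in $U$ satisfies*

$$\sum_k\operatorname{dist}(X_{k+2},X_k)^2<\infty .$$

*In particular, all its limit points have period one or two.*

**Lemma 5 (Basin of the Minimizer).** *Consider a critical family on $\mathrm{St}(p,n)$ with $L\prec0$. There is $c_0>0$ such that, for small $\epsilon>0$, orbits of $\Phi_{\sigma,\epsilon}$ starting within $c_0\sqrt\epsilon$ of $X_*$ converge to $X_*$ at rate $O((1-c_0\epsilon)^k)$. If $\langle x,C_\sigma(x)\rangle<0$ for all $x\ne0$, the same holds in a neighborhood independent of $\epsilon$.*

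For such families, a local chaotic attractor thus needs at least two columns and a distance of order at least $\sqrt\epsilon$. We attain both bounds together.

### 5.2 Arbitrary Attractors at a Stable Step Size

Proposition 2 provides one non-gradient term when $p=2$. The next lemma shows that one is enough. Normal attraction, defined in Appendix A, implies asymptotic stability and persistence under perturbation.

**Lemma 6 (Rank One Suffices).** *Let $F$ be a smooth vector field on a closed manifold $\Sigma$, and fix $r\ge1$ and $\delta>0$. For some $d$, there are a symmetric $L\prec0$, a negative definite quartic form $Q$, and a matrix $M$ with $\operatorname{sym}M\succ0$ such that*

$$Z(z)=Lz+\nabla Q(z)+\|z\|^2Mz\tag{8}$$

*has an $(r+2)$-normally attracting invariant copy of $\Sigma$ in $\mathbb R^d\setminus\{0\}$. The field $\widehat F$ induced on $\Sigma$ satisfies $\|\widehat F-F\|_{C^r}<\delta$. One may instead take $L$ to be a positive multiple of $I$.*

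**Theorem 7 (Column Order Selects the Attractor).** *Let $\Sigma,F,r,\delta$ be as in Lemma 6. For some $n$, there is a critical family of nonnegative quartic polynomials on $\mathrm{St}(2,n)$, vanishing only at $X_*$, with the following property. There are a neighborhood $U$ of $X_*$ and a field $\widehat F$ with $\|\widehat F-F\|_{C^r}<\delta$ such that, for all small $\epsilon>0$:*

*(a) The step size is linearly stable: $2<\eta_c(f_\epsilon)$.*

*(b) Polar and reversed QR converge linearly to $X_*$ from every point of $U$.*

*(c) The two-step QR map $\Phi_{1,\epsilon}^2$ has a normally attracting invariant manifold $\iota_\epsilon(\Sigma)\subset U$ at distance $\Theta(\sqrt\epsilon)$ from $X_*$, where $\iota_\epsilon$ is an embedding. For every $t\ge0$, as $\epsilon\to0$,*

$$\iota_\epsilon^{-1}\circ\Phi_{1,\epsilon}^{\,2\lfloor t/(4\epsilon)\rfloor}\circ\iota_\epsilon\ \longrightarrow\ \text{the time-}t\text{ map of }\widehat F\qquad\text{in }C^r .$$

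*The same conclusions hold with least-squares objectives on $\mathrm{St}(p,n)$, for some $p$ and every $n>p$.*

The alternative choice of $L$ in Lemma 6 gives a family $(1+K\epsilon)f_0$ satisfying (c). A single objective then has the prescribed attractor at every step size in an interval just above $\eta_c$.

**Corollary 8 (Robust Chaos).** *For some $p$, there is a nonempty open set of least-squares objectives on $\mathrm{St}(p,p+2)$, all with $2<\eta_c$, with the following property at step size $2$. From a nonempty open set of initial points, polar and reversed QR converge to the global minimizer. From the same points, QR converges to a compact invariant set on which every orbit has a positive Lyapunov exponent.*

This open set contains objectives with simple Hessian spectrum, so an exactly repeated eigenvalue is not required.

## 6 DISCUSSION, DELIMITATIONS, AND SCOPE

**Size of the effect.** In Theorem 7, relabeling two columns changes the radius of convergence from $\Theta(1)$ to $\Theta(\sqrt\epsilon)$. The loss on the QR attractor is $\Theta(\epsilon)$. Its basin is open, but we do not estimate its volume. We make no claim about test accuracy or about how often such attractors occur in trained networks.

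**What is proved for polar.** For $p\ge2$, we prove gradient structure only for the amplitude equation. If its equilibria are degenerate, higher-order terms might cause slower motion. The convergence in Theorem 7(b) concerns the exact iteration.

**Remaining gaps.** Theorem 3 leaves one column undecided for a given field. For a generic field, it leaves the constant between $1/\sqrt6$ and $1$ open. We do not know whether least-squares objectives can satisfy Theorem 7 with a bounded number of columns.

## A PROOFS

We use four classical results. In each, $\ell\ge1$ is any finite integer.

**(T1) Center manifolds** (Marsden & McCracken, 1976, Section 2). Suppose a smooth family of maps fixes $0$, and its derivative at $\epsilon=0$ is $-I$ on $E$ and a strict contraction of $E^\perp$. Then it has locally invariant graphs $\{\xi+\psi(\xi,\epsilon):\xi\in E\}$ near $0$. The map $\psi$ is $E^\perp$-valued and jointly $C^\ell$, with $\psi(0,\epsilon)=0$ and $\mathrm D_\xi\psi(0,0)=0$.

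**(T2) Persistence** (Hirsch et al., 1977, Theorem 4.1). Consider a closed $C^\ell$ invariant submanifold of a diffeomorphism or flow defined near it. It is *$\ell$-normally attracting* if, for some iterate or time, the induced map on each normal space has norm below $\min(1,\mu^\ell)$. Here $\mu$ is the least singular value of the tangential derivative at that point. Such a manifold is asymptotically stable. It has a neighborhood $O$ in which every $C^\ell$-small perturbation has an $\ell$-normally attracting manifold. The new manifold contains all compact invariant subsets of $O$, and tends to the original one in $C^\ell$ as the perturbation vanishes.

**(T3) Slow manifolds** (Fenichel, 1979). Suppose a smooth $W\ge0$ vanishes on a closed submanifold of Euclidean space and has positive definite Hessian on its normal spaces. For a smooth field $G$ and large $K$, the field $G-K\nabla W$ has an $\ell$-normally attracting manifold. As $K\to\infty$, this manifold and the field on it converge in $C^\ell$ to the original submanifold and the tangential part of $G$.

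**(T4) Nash–Tognoli** (Bochnak et al., 1998, Chapter 14). Every closed smooth manifold is diffeomorphic to the common zero set of finitely many real polynomials whose differentials have the tangent space as their common kernel at each point.

**Proof of Theorem 1 (Normal Form).** First take $\epsilon=0$. Write $O_j$ for $O(\|x\|^j)$.

*The polar step.* In our chart, the manifold is $X_*+u+\nu(u)$ with $\nu(u)\perp T$. The constraint gives

$$\nu(u)=\nu_2(u)+O(\|u\|^3),\qquad \nu_2(u)=-\tfrac12X_*u^\top u .$$

The tangent step is

$$V=v+\mathrm D\nu(u)v,\qquad v=-2\big(I+\mathrm D\nu(u)^\top\mathrm D\nu(u)\big)^{-1}\nabla f_0(u).$$

The polar factor is the nearest point to $X+V$ on the manifold. Its coordinate $u'$ therefore satisfies

$$u'-u-v+\mathrm D\nu(u')^\top\big(\nu(u')-\nu(u)-\mathrm D\nu(u)v\big)=0 .$$

Let $u=x+O_2$ with $x\in E$, so that $v=-2x+O_2$. Put

$$m(x)=\mathrm D\nu_2(x)^\top\nu_2(x)=\tfrac18\nabla\|x^\top x\|^2 .$$

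Since $\mathrm D\nu_2(x)x=2\nu_2(x)$, we have $v=-2\nabla f_0(u)+4m(x)+O_4$. The nearest-point equation gives

$$u'=u+v-\mathrm D\nu_2(-x)^\top\nu_2(-2x)+O_4=u+v+4m(x)+O_4 .$$

Hence

$$u'=u-2\nabla f_0(u)+\nabla\|x^\top x\|^2+O_4 .\tag{9}$$

*The QR step.* We have $X+V=R_X^0(V)(I+V^\top V)^{1/2}$. The factor $\mathrm{qf}$ commutes with left multiplication by a matrix with orthonormal columns. Its derivative at $I$ in a symmetric direction $S$ is $\mathcal T(S)$, and $\Pi\mathcal T(\Pi S\Pi)\Pi=-\mathcal T(S)$. Therefore

$$R^\sigma_X(V)=R^0_X(V)\big(I+\tfrac\sigma2\mathcal T(V^\top V)\big)+O(\|V\|^4).\tag{10}$$

*Second order.* Define the quadratic map $h(x)=H^{-1}(\sigma\tau-\nabla\varphi_3(x))$. The Jacobian $I-2H$ satisfies the hypotheses of (T1), which we apply with smoothness $\ell+4$. Parametrize the resulting graphs by

$$\chi_\epsilon(x)=\xi+\psi(\xi,\epsilon),\qquad \xi=x+P_Eh(x),$$

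and define $g_\epsilon$ by $\Phi\circ\chi_\epsilon=\chi_\epsilon\circ g_\epsilon$. Write $\chi_0=x+\tilde h+k+O_4$ and $g_0=-x+g_2+g_3+O_4$ in homogeneous terms.

By (9) and (10), the quadratic part of $\Phi\circ\chi_0$ is $\tilde h+2H(h-\tilde h)$. That of $\chi_0\circ g_0$ is $\tilde h+g_2$. Thus $2H(h-\tilde h)=g_2$. The left side lies in $E^\perp$ and the right side in $E$, so $\tilde h=h$ and $g_2=0$.

*Third order.* At $u=\chi_0(x)$, we now have $v=-2x-2\sigma\tau+O_3$. Consequently

$$V=-2x+2X_*(S-\sigma\mathcal T(S))+O_3,\qquad V^\top V=4S+4\Xi_\sigma+O_4 .$$

Also $R^0_X(V)=X_*-x+O_2$. Comparing cubic terms in the invariance equation gives

$$(I-2H)k-2\nabla^2\varphi_3(x)h-2\nabla\varphi_4(x)+\nabla\|x^\top x\|^2+2\sigma P_T\big[X_*\mathcal T(\Xi_\sigma)-x\mathcal T(S)\big]=-k+g_3 .$$

Projection onto $E$ eliminates $k$. Substituting $h$ and using

$$\nabla^2\varphi_3\,H^{-1}\nabla\varphi_3=\tfrac12\nabla\langle\nabla\varphi_3,H^{-1}\nabla\varphi_3\rangle$$

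yields $g_3=-2C_\sigma$.

*Dependence on $\epsilon$.* We have $\mathrm Dg_\epsilon(0)=P_E(I-2\operatorname{Hess}f_\epsilon(X_*))(I+\mathrm D_\xi\psi(0,\epsilon))$. Since $\mathrm D_\xi\psi(0,\epsilon)=O(\epsilon)$ takes values in $E^\perp$, this equals $-I-2\epsilon L+O(\epsilon^2)$. This proves (5). Taylor expansion of $g_{s^2}(sz)$ in $s=\sqrt\epsilon$ gives the rescaled expansion in $C^\ell$. As $Lz+C_\sigma(z)$ is odd, composing twice proves (6).

*Attraction.* Use coordinates $u=\chi_\epsilon(x)+w$ with $w\in E^\perp$. The set $w=0$ is locally invariant, and $\|(I-2H)|_{E^\perp}\|<1$. On a fixed neighborhood, the next iterate therefore satisfies

$$\|w^+\|\le\vartheta\|w\|,\qquad\|x^+-g_\epsilon(x)\|\le K\|w\|,\tag{11}$$

with $\vartheta<1$ and $K$ independent of small $\epsilon$. □

**Proof of Proposition 2 (Realization).** Take $X_*=\binom I0$ and a linear isometry $B(z)=[B_1z,\dots,B_pz]$ from $\mathbb R^d$ into $\mathbb R^{(n-p)\times p}$. Every ambient matrix is uniquely

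$$X=\begin{pmatrix}I+A+N\\B(z)+Y\end{pmatrix},\qquad A^\top=-A,\quad N^\top=N,\quad Y\perp\operatorname{range}B .$$

The tangent coordinates are $(z,A,Y)$. On the manifold,

$$N=-\tfrac12\big(A^\top A+(B(z)+Y)^\top(B(z)+Y)\big)+O(\|u\|^3).\tag{12}$$

When $A=0$ and $Y=0$, we have more precisely $N=(I-S)^{1/2}-I=-\frac12S+O(\|z\|^4)$, where $S=B(z)^\top B(z)$.

Let $a,b,c$ be homogeneous quadratic maps of $z$. Here $a=\gamma(z_1^2,\dots,z_d^2)$, the map $b$ takes skew-symmetric values, and $c$ is vector-valued. Set

$$f_\epsilon=\tfrac12\langle z+a,(I+\epsilon L)(z+a)\rangle+\tfrac18\big(\|A+b\|^2+\|Y\|^2+\|N\|^2\big)+\tfrac12\|c\|^2 .\tag{13}$$

In case (b), the entries of $S$ will span all quadratic forms. In that case, we replace each of $a,b,c$ in (13) by a linear function of $N$ that takes the same value at $N=-\frac12S$.

In both cases, $H$ equals $I$ on the $z$-coordinates and $\frac14I$ on $(A,Y)$. The family is therefore critical with matrix $L$.

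At a point of $E$, the three components of $\nabla\varphi_3$ are $(3a,\frac14b,q)$, where $q$ is a quadratic map independent of $c$. In case (a), $q=0$. In case (b), we use the fact that the quadratic part of (12) has no term linear in $A$. Also, on $E$,

$$\varphi_4=\tfrac12\|a\|^2+\tfrac18\|b\|^2+\tfrac1{32}\|S\|^2+\tfrac12\|c\|^2 .$$

The potential (3) is thus

$$Q_f=\tfrac12\|c\|^2-4\|a\|^2-2\|q\|^2-\tfrac{15}{32}\|S\|^2 .\tag{14}$$

Since $\Omega=0$ and $H^{-1}\tau=4\tau$, equation (4) becomes

$$C_\sigma=\nabla Q_f+\sigma\sum_{i<j}S_{ij}(z)\big[2\nabla b_{ji}(z)+(B_i^\top B_j-B_j^\top B_i)z\big].\tag{15}$$

*The sum in case (a).* Write $D=\sum_{i<j}t_{ij}(z)M_{ij}z$, where $t_{ij}(z)=z^\top T_{ij}z$ with $T_{ij}$ symmetric. Prescribe

$$B_i^\top B_i=I/p,\qquad B_i^\top B_j=\beta\,(T_{ij}+\operatorname{skew}M_{ij})\quad(i<j).$$

For small $\beta>0$, this block Gram matrix is positive definite. Such $B_i$ therefore exist when $n-p\ge pd$, and $B$ is an isometry. With $b_{ji}=\frac\beta2z^\top M_{ij}z$, the sum in (15) is $2\beta^2D$. Put $\kappa=2\beta^2$.

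*The sum in case (b).* Let $z\mapsto\xi$ be an isometry onto $\{\xi\in\mathbb R^{d+1}:\sum_i\xi_i=0\}$, and set $B(z)=e_1\xi^\top$. The forms $S_{ij}=\xi_i\xi_j$ with $i<j$ span all quadratic forms, since $\xi_i^2=-\sum_{j\ne i}\xi_i\xi_j$.

As $b$ varies, $\sum_{i<j}S_{ij}\nabla b_{ji}$ therefore covers the span of all fields $t\nabla t'$ with $t,t'$ quadratic. This span contains every cubic field, because

$$z_iz_j\nabla(z_kz_l)+z_iz_k\nabla(z_jz_l)-z_iz_l\nabla(z_jz_k)=2z_iz_jz_k\,e_l .$$

Choose $b$ so that the sum in (15) equals $D$, and put $\kappa=1$.

*The potential.* Every quartic form is a quadratic form in $zz^\top$, and

$$d\sum_i z_i^4=\|zz^\top\|^2+\sum_{i<j}(z_i^2-z_j^2)^2 .$$

For large $\gamma$, the form $\kappa Q+4\|a\|^2$ is consequently a positive definite sum of squares of quadratic forms. We may then choose $c$ with

$$\tfrac12\|c\|^2=\kappa Q+4\|a\|^2+2\|q\|^2+\tfrac{15}{32}\|S\|^2 .$$

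By (14), $Q_f=\kappa Q$.

*The zero set.* In case (a), $f_\epsilon=0$ forces $c(z)=0$, hence $z=0$, and then $X=X_*$. In case (b), it forces $N=0$, hence $a=b=0$, and again $X=X_*$. In the latter case, (13) is therefore a positive definite quadratic form in $X-X_*$. □

**Proof of Theorem 3 (Column Bounds).** Proposition 2 gives the first implication and the bound $d+1$.

For the second implication, regard $x$ and $S$ as independent arguments of the bracket in (4). The bracket is bilinear in $(x,S)$ and vanishes when $S=I$. Expand the traceless part of $S=x^\top x$ in a basis. This expresses $C_1$ in the form (7) with $\binom{p+1}2-1$ terms.

The cubic fields form a space of dimension $d\binom{d+2}3$. Those of rank at most $m$ are a polynomial image of a space of dimension $\binom{d+3}4+m\big(\binom{d+1}2+d^2\big)$. They have measure zero unless

$$m\ \ge\ \frac{(d+2)(d^2-1)}{4(3d+1)} .$$

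For $d\ge2$, the right side is at least $d^2/12$, because $5d^2-3d-6\ge0$. Almost every field therefore requires $p(p+1)>d^2/6$, which implies $p>d/\sqrt6-1/2$. □

**Proof of Proposition 4 (One Column).** In both cases, there is a symmetric function $\Gamma$, smooth near the diagonal, such that $Y=R_X(V)$ implies $V=-\operatorname{grad}_X\Gamma(X,Y)$ for small $V$. For the exponential map, take $\Gamma=\frac12\operatorname{dist}^2$. On the sphere, $V=Y/\langle X,Y\rangle-X$, so take $\Gamma=-\log\langle X,Y\rangle$. In both cases, $\operatorname{Hess}_X\Gamma=I$ on the diagonal.

Put

$$\mathcal E_k=2f_\epsilon(X_k)+2f_\epsilon(X_{k+1})-\Gamma(X_k,X_{k+1}),\qquad \phi_k=2f_\epsilon-\Gamma(\cdot,X_{k+1}).$$

Then $\mathcal E_{k+1}-\mathcal E_k=\phi_k(X_{k+2})-\phi_k(X_k)$, and $X_k$ is a critical point of $\phi_k$.

Work in normal coordinates on a small ball $U$, and let $\Delta_k=u_{k+2}-u_k$. The Hessian of $\phi_k$ is within $\frac14$ of $2H-I\succeq I-2P_{E^\perp}$. Taylor's theorem gives

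$$\mathcal E_{k+1}-\mathcal E_k\ge\tfrac38\|\Delta_k\|^2-\|P_{E^\perp}\Delta_k\|^2 .$$

Both (T1) and (11) use only the Jacobian $I-2H$, so they apply here. Shrink $U$ and the range of $\epsilon$ so that $\psi(\cdot,\epsilon)$ is $\frac14$-Lipschitz. Then $\|P_{E^\perp}\Delta_k\|\le\frac14\|\Delta_k\|+2\vartheta^k\|w_0\|$, and so

$$\mathcal E_{k+1}-\mathcal E_k\ge\tfrac14\|\Delta_k\|^2-8\vartheta^{2k}\|w_0\|^2 .$$

Since $\mathcal E_k$ is bounded, summing proves the claim. □

**Proof of Lemma 5 (Basin of the Minimizer).** By (5),

$$\|g_\epsilon(x)\|^2=\|x\|^2+4\epsilon\langle x,Lx\rangle+4\langle x,C_\sigma(x)\rangle+O\big(\|x\|^2(\epsilon+\|x\|)(\epsilon+\|x\|^2)\big).$$

For some $c_1>0$, it follows that $\|g_\epsilon(x)\|\le(1-c_1\epsilon)\|x\|$ whenever $\|x\|^2\le c_1\epsilon$. If $\langle x,C_\sigma(x)\rangle$ is negative definite, the two negative terms absorb the remainder on a fixed ball, and the inequality holds there.

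By (11), the function $\|x\|+2K\|w\|/(1-\vartheta)$ then contracts by the factor $\max\{1-c_1\epsilon,(1+\vartheta)/2\}$. Its sublevel sets in the corresponding region are forward invariant, which proves both statements. □

**Proof of Lemma 6 (Rank One Suffices).** Put $\ell=r+2$. Each of the four approximations below is taken with $C^r$ error less than $\delta/4$.

*A projected linear field.* By (T4), realize $\Sigma\subset\mathbb R^m$ with defining polynomials $h_j$. Choose a polynomial map $F_1:\mathbb R^m\to\mathbb R^m$ whose tangential part along $\Sigma$ approximates $F$. Let $k_0\ge2$ bound the degrees of $F_1$ and the $h_j$. Embed $\Sigma$ by

$$j(\xi)=(\lambda_\alpha\xi^\alpha)_{|\alpha|\le k_0},\qquad \lambda_\alpha=1\ \ (|\alpha|\le1),\qquad\lambda_\alpha=\beta>0\ \ (|\alpha|\ge2).$$

Group the coordinates by degree $0$, degree $1$ and higher degree. There is a matrix $G$ with $Gj(\xi)=(0,F_1(\xi),0)$. Project this vector onto the tangent space of $j(\Sigma)$ and pull it back to $\Sigma$. As $\beta\to0$, the result converges smoothly to the tangential part of $F_1$. Fix a small $\beta$.

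*Confinement by an even quartic.* Let $l_j$ be the linear form with $l_j(j(\xi))=h_j(\xi)$ for all $\xi\in\mathbb R^m$. Let $q_k$ list the quadratic forms

$$y_0\,l_j(y),\qquad \frac{y_0y_\alpha}{\lambda_\alpha}-\frac{y_{e_i}\,y_{\alpha-e_i}}{\lambda_{\alpha-e_i}}\quad(|\alpha|\ge2,\ \alpha_i>0).$$

When $y_0=1$, the second group of equations determines each higher coordinate recursively from the degree-one coordinates. Hence the $q_k$ and $y_0^2-1$ define $j(\Sigma)$ in $\{y_0>0\}$, and their differentials have its tangent space as their common kernel. So (T3) applies to

$$W=\tfrac12(y_0^2-1)^2+\tfrac12\sum_kq_k^2=W_4-y_0^2+\tfrac12,$$

where $W_4$ is a quartic form. For large $K$, the field

$$Gy-K\nabla W(y)=G'y-K\nabla W_4(y),\qquad G'=G+2Ke_0e_0^\top,\tag{16}$$

has an $\ell$-normally attracting copy $\Sigma'$ of $\Sigma$, on which it approximates $F$. Fix $K$.

*Reduction to the form (8).* Set

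$$L_1=-\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad M_1=\begin{pmatrix}1&-5\\1&-2\end{pmatrix},\qquad L_2=-I .$$

The planar field $(L_1+\|s\|^2M_1)s$ vanishes at $s=(1,0)$. Its Jacobian there is $\left(\begin{smallmatrix}2&-6\\2&-4\end{smallmatrix}\right)$, with eigenvalues $-1\pm i\sqrt3$. With $\omega=\|s\|^2+\theta^2\|y\|^2$, consider

$$\dot s=K'(L_1+\omega M_1)s,\qquad \dot y=K'L_2y+\omega(G'-K'L_2)y-K\nabla W_4(y).\tag{17}$$

At $\theta=0$, the first equation is autonomous, and on $s=(1,0)$ the second equals (16). The normal linearization along $\{(1,0)\}\times\Sigma'$ is block triangular. For large $K'$, both diagonal blocks satisfy the rate condition in (T2), so this manifold is $\ell$-normally attracting. Fix $K'$. By (T2), the manifold persists for small $\theta>0$, and the induced field changes arbitrarily little in $C^r$. Fix such a $\theta$.

In the variable $z=(s,y')$ with $y'=\theta y$, system (17) is (8) with

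$$L=K'\operatorname{diag}(L_1,L_2)\prec0,\qquad M=\operatorname{diag}(K'M_1,\,G'-K'L_2),\qquad Q=-K\theta^{-2}W_4(y').$$

Replacing $(Q,M)$ by $(Q-\frac\gamma4\|z\|^4,\ M+\gamma I)$ leaves (8) unchanged. For large $\gamma$, it gives the required signs.

For the last assertion, use $L_1=I$, $M_1=-\operatorname{diag}(1,2)$ and $L_2=I$. The planar Jacobian is then $-\operatorname{diag}(2,1)$, and the same argument gives $L=K'I$. □

**Proof of Theorem 7 (Column Order Selects the Attractor).** Take $L,Q,M$ from Lemma 6 and put $D=\|z\|^2Mz$. Apply Proposition 2(a) with $p=2$, or Proposition 2(b) for least squares.

Since $L\prec0$, part (a) holds. For $\sigma\in\{0,-1\}$ and $z\ne0$,

$$\langle z,C_\sigma(z)\rangle=\kappa\big(4Q(z)+\sigma\|z\|^2\langle z,Mz\rangle\big)<0 .$$

Lemma 5 gives (b).

For (c), put $\ell=r+2$. Let $\Psi_\epsilon$ be the two-step QR map on the center manifold, in the variable $z=\sqrt{\kappa/\epsilon}\,x$. By (6),

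$$\Psi_\epsilon=\mathrm{id}+4\epsilon Z+O(\epsilon^{3/2})$$

in $C^\ell$ on bounded sets. Apply the discrete Gronwall inequality to this recursion and to its derivatives. It shows that $\Psi_\epsilon^{\lfloor t/(4\epsilon)\rfloor}$ converges in $C^\ell$ to the time-$t$ map of $Z$, near the invariant manifold of Lemma 6.

By (T2), the map $\Psi_\epsilon^{\lfloor1/(4\epsilon)\rfloor}$ has an $\ell$-normally attracting manifold $j_\epsilon(\Sigma)\subset O$. The embeddings $j_\epsilon$ converge in $C^\ell$ to the embedding of Lemma 6. Both $\Psi_\epsilon$ and its inverse are close to the identity and commute with this iterate. They therefore send $j_\epsilon(\Sigma)$ to compact invariant subsets of $O$, which (T2) places in $j_\epsilon(\Sigma)$. Thus $j_\epsilon(\Sigma)$ is invariant under $\Psi_\epsilon$ itself.

Set $\iota_\epsilon=\chi_\epsilon(\sqrt{\epsilon/\kappa}\,j_\epsilon)$. The limit in (c) follows from the two convergences just proved. The distance is $\Theta(\sqrt\epsilon)$ because the manifold of Lemma 6 is compact and avoids $0$.

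Finally, by (11), the directions transverse to the center manifold contract by $\vartheta^{2\lfloor1/(4\epsilon)\rfloor}$ over one unit of rescaled time. This factor tends to zero, while the tangential singular values stay bounded below. The manifold is therefore normally attracting in the full Stiefel manifold.

The proof of (c) does not use the sign of $L$. It also covers the alternative $L=K'I$, with the family $(1+K'\epsilon)f_0$. □

**Proof of Corollary 8 (Robust Chaos).** Let $F$ generate an Anosov flow, such as the geodesic flow of a closed hyperbolic surface. For some $t$, its time-$t$ map sends a cone field around the unstable bundle strictly into itself and expands all vectors in it by a factor greater than $2$. This property is $C^1$-open.

Apply the least-squares case of Theorem 7 with $n=p+2$, $r=1$ and small $\delta$, and fix a small $\epsilon$. An iterate of the QR map has the same cone property on $\iota_\epsilon(\Sigma)$. Every orbit in $\iota_\epsilon(\Sigma)\cup\Phi_{1,\epsilon}(\iota_\epsilon(\Sigma))$ therefore has a positive Lyapunov exponent.

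The eigenvalues of the Jacobian at $X_*$ are near $-1$ and $\frac12$, so the QR map is a diffeomorphism on a fixed neighborhood of $X_*$. By (T2), the attractor and its cone property persist under small changes of the quadratic form. Its basin is open.

For each of the other two retractions, a closed ball in $U$ containing the attractor in its interior lies in the basin of the hyperbolic sink $X_*$. By compactness, this also persists, as do positive definiteness and the inequality $2<\eta_c$. Intersecting the interior of the ball with the basin of the QR attractor gives the required initial points. □
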